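# The Bolasso in High Dimensions: A Sharp Threshold at p = 0.632 n

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bolasso selects variables by intersecting the supports of $m$ Lasso estimates computed on bootstrap samples. In fixed dimension it is model consistent even when the irrepresentable condition fails. We determine how far this extends when the number of variables $p$ grows with the number of observations $n$ and $m$ is polynomial in $n$. For Gaussian designs with bounded condition number, the limit is exactly $p/n=1-1/e$. Below this ratio, $n^4$ replications suffice for every such design and every sparsity level. Above it, a nearly isotropic design requires $e^{\Omega(n)}$ replications, at every signal-to-noise ratio, even if an oracle chooses the regularization parameters. Other voting rules meet the same obstacle: we give two models with different supports whose replications have identical signs and residuals over a wide range of regularization parameters.

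## 1 Introduction

The Lasso (Tibshirani, 1996) finds the support of a sparse loading vector essentially only when a quantity $\kappa$, which measures the correlation between relevant and irrelevant variables, is at most one (Zhao & Yu, 2006; Wainwright, 2009). This is the *irrepresentable condition*. Bach (2008) showed that resampling removes it. His *Bolasso* runs the Lasso on $m$ bootstrap samples and keeps the variables that are selected every time. It is consistent for all $\kappa$ when the number of variables $p$ is fixed, and Bach left the case of growing $p$ open.

The closest later result we know of is that of Bach (2009). For bounded fixed designs, it gives an error bound for the Bolasso when $n\gtrsim p^6$, with the remark that the sixth power should be improvable. That paper also reports simulations in which bootstrapping pairs fails in high dimension, without proving that it must.

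Several other works study resampling with many or with correlated variables. Meinshausen and Bühlmann (2010), Faletto and Bien (2022) and Nouraie et al. (2026) give examples in which correlations mislead the subsampled Lasso, and they modify the procedure in response. Obuchi and Kabashima (2019) approximate selection frequencies by the replica method. El Karoui and Purdom (2018) and Clarté et al. (2024) show that bootstrap variance estimates deteriorate when $p$ is proportional to $n$. None of these works locates the dimension at which the Bolasso's guarantee ends.

In this paper, we locate it for Gaussian designs. A bootstrap sample contains about $0.632\,n$ distinct observations. We prove that polynomially many replications suffice for all well-conditioned designs when $p/n$ stays below $0.632$, and that they do not when $p/n$ stays above. In the second case, our example needs $(1+p/n)^{\Omega(\kappa^2)}$ replications, up to a factor polynomial in $p$. The irrepresentable condition thus returns as a condition on running time.

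The Lasso remains unique and can be accurate when variables outnumber observations, so the loss of rank does not by itself explain the threshold. The cause is a change in the dual problem. Above the threshold, the dual feasible set has bounded radius. Lowering the penalty then cannot make the bias of the Lasso small compared with the fluctuations created by resampling.

Section 2 sets up the problem and states the lower bounds. Section 3 gives the matching consistency result, and Section 4 works out examples. Complete proofs are in Appendix A.

**Notations.** The design matrix is $X\in\mathbb R^{n\times p}$, with columns $X_j$, and $X_{-j}$ is $X$ without its $j$-th column. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $1_F$ for the indicator vector of a set $F$, and $e_j=1_{\{j\}}$. Population quantities are in boldface.

## 2 Lower Bounds for the Resampled Lasso

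### 2.1 Assumptions

- **(A1)** The observations $(x_i,y_i)$, $i=1,\dots,n$, are i.i.d., with $x_i\sim\mathcal N(0,\mathbf Q)$ for an invertible $\mathbf Q$, and $y_i=\mathbf w^\top x_i+\varepsilon_i$. The noise $\varepsilon_i\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, is independent of $x_i$.
- **(A2)** The eigenvalues of $\mathbf Q$ lie in $[1/B,B]$ for a constant $B>1$.
- **(A3)** The resamples are i.i.d. and independent of the data. They consist either of $\lceil\tau n\rceil$ uniform draws with replacement, in which case we set $\nu=1-e^{-\tau}$, or of $\lceil\nu n\rceil$ uniform draws without replacement, with $\nu\in(0,1)$.

Thus $\nu$ is the limiting fraction of distinct observations in a resample. The usual bootstrap has $\tau=1$ and $\nu=1-1/e$. Stability selection (Meinshausen & Bühlmann, 2010) has $\nu=1/2$. We set
$$\mathbf J=\{j:\mathbf w_j\neq0\},\qquad \kappa=\|\mathbf Q_{\mathbf J^c\mathbf J}\mathbf Q_{\mathbf J\mathbf J}^{-1}\operatorname{sign}(\mathbf w_{\mathbf J})\|_\infty .$$

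### 2.2 Lasso Estimation on a Resample

A resample is described by its vector of multiplicities $c\in\mathbb N^n$. We write $C=\operatorname{diag}(c)$ and $D_c=\{i:c_i>0\}$. For $\mu>0$, the Lasso estimate $\hat w(\mu)$ solves
$$\min_{w\in\mathbb R^p}\ \frac1{2n}\sum_{i=1}^n c_i(y_i-w^\top x_i)^2+\mu\|w\|_1. \tag{1}$$
Almost surely, the solution is unique for all responses, all $\mu>0$ and all subsets of columns (Tibshirani, 2013). Let $\hat w^k(\mu)$ be the estimate on the $k$-th resample and $J_k(\mu)$ its support. The Bolasso returns $J=\bigcap_{k=1}^mJ_k(\mu)$.

### 2.3 A Design with One Decoy

Let $1\le r<p$ and $\rho\in(0,1)$. Take $X_1,\dots,X_{p-1},z$ to be independent standard Gaussian vectors in $\mathbb R^n$, and set
$$X_p=\frac{\rho}{\sqrt r}\sum_{j=1}^rX_j+\sqrt{1-\rho^2}\,z,\qquad \mathbf w_j>0\ \ (j\le r),\qquad \mathbf w_j=0\ \ (j>r). \tag{2}$$
We call variable $p$ the *decoy*. The matrix $\mathbf Q$ has unit diagonal, $\|\mathbf Q-I\|_2=\rho$, and $\kappa=\rho\sqrt r$. This is a standard example against the Lasso; see Zhao and Yu (2006) for $r=2$ and Javanmard and Montanari (2013) for general $r$.

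### 2.4 Number of Replications Above the Threshold

**Proposition 1.** *Assume (A1) and (A3), and fix $\delta>0$. There exist $A_1,A_2>0$, depending only on $\delta$ and the resampling scheme, with the following property. Consider any model (2) with $r\le n$ and $p-r\ge(\nu+\delta)n$. Outside an event of probability at most*
$$m\,p^{A_1}(1+p/n)^{-A_2\kappa^2}, \tag{3}$$
*for all $k\le m$ and all $\mu>0$, the inclusion $\mathbf J\subset J_k(\mu)$ implies $p\in J_k(\mu)$. In particular, (3) bounds the probability that there exist $\mu_1,\dots,\mu_m>0$ with $\bigcap_kJ_k(\mu_k)=\mathbf J$.*

The bound does not depend on $\sigma$ or on the sizes of the loadings. It holds along the entire regularization paths, so it covers every data-dependent choice of $\mu$.

One could replace the intersection by a softer vote, as in Bolasso-S (Bach, 2008) or stability selection. The next result applies to all such rules.

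**Proposition 2.** *In the setting of Proposition 1, the constants $A_1,A_2$ and a further constant $A_3$ can be chosen so that the following holds. Let $\sigma\le1$ and $A_3\log p\le r\le n/(A_3\log p)$. Generate two responses from the same design and noise, with loadings*
$$\mathbf w=1_{\{1,\dots,r\}}\qquad\text{and}\qquad\mathbf w'=\mathbf w+e_p,$$
*and use the same resamples for both. Outside an event of probability at most (3), for all $k\le m$ and all $0<\mu\le\min\{1,r/\sqrt n\}/A_3$, the two Lasso estimates select the decoy, have the same sign pattern, and have the same residuals on all $n$ observations.*

Consider any rule that uses the response only through the signs and residuals of these fits. Its probabilities of finding the correct support in the two models add up to at most one plus the quantity (3). When $r\ge\sqrt n$, the range of $\mu$ eventually includes every sequence $\mu_n\to0$.

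## 3 Bolasso: Consistency Below the Threshold

**Proposition 3.** *Assume (A1–3). Fix $\delta>0$, $\mu_0>0$ and $a>2+\nu/(1-\nu)$, and let*
$$m=\lceil n^a\rceil,\qquad \mu=\mu_0\,\sigma\,n^{-3/2}.$$
*There exist $A_4,A_5,A_6>0$, depending only on $\delta,\mu_0,a,B$ and the resampling scheme, such that if $2\le p\le(\nu-\delta)n$ and $\min_{j\in\mathbf J}|\mathbf w_j|\ge A_4\sigma\sqrt{(\log n)/n}$, then*
$$\mathbb P(J\neq\mathbf J)\le A_5\,n^{-A_6}.$$

For the usual bootstrap the condition is $a>1+e$, so $m=n^4$ suffices. We have not optimized this exponent. There is no assumption on $\kappa$ or on the size of $\mathbf J$.

The penalty is smaller than the $n^{-1/2}$ used in fixed dimension, because the bias of a single coordinate can now be of order $\mu\sqrt p$. With so small a penalty, a replication discards a variable only when a certain score falls in a very narrow interval. The main difficulty is to show that, given the data, this has at least inverse-polynomial probability for every irrelevant variable.

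The proof avoids the multivariate normal approximation that restricts $p$ in earlier work. We walk through the set of resamples until the score changes sign. We then use observations absent from the current resample to move the score into the interval.

## 4 Examples

The following are direct consequences of Propositions 1 and 3. We consider the class of all models satisfying (A1–2) with $\sigma=1$ and $\min_{j\in\mathbf J}|\mathbf w_j|\ge1$.

1. **The threshold.** Let $p/n\to\phi\in(0,\infty)$. If $\phi<\nu$, polynomially many replications give consistency uniformly over the class. If $\phi>\nu$, take $\rho=1-1/B$ and $r=\lfloor n\min\{1,(\phi-\nu)/2\}\rfloor$ in (2). Then $\kappa^2$ is of order $n$, and any fixed probability of success requires $m\ge e^{\Omega(n)}$. The threshold is the same for every $B>1$.

2. **Very sparse models.** Let $\phi>\nu$, $r=\lceil\log^3n\rceil$ and $\rho=(\log n)^{-1/2}$. Then $\|\mathbf Q-I\|_2\to0$, yet $n^{\Omega(\log n)}$ replications are needed.

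3. **Many variables.** If $p\ge n^2$ and $\rho$ is fixed, then $p^{\Omega(r)-O(1)}$ replications are needed. For large $r$, this is at least a fixed power of the number of subsets of size $r$.

4. **Drawing more than $n$ points.** If $1-1/e<\phi<1$, the usual Bolasso needs exponentially many replications, although the original design has full column rank. Drawing $\tau n$ points with $\tau>\log\frac1{1-\phi}$ brings the number back to a polynomial. If $\phi>1$, no fixed $\tau$ does so. For half-samples, the threshold is $\phi=1/2$.

## 5 Conclusion

For well-conditioned Gaussian designs, resampling removes the irrepresentable condition at polynomial cost when $p/n$ stays below the fraction of distinct observations in a resample. Above that fraction, the cost can be exponential in $\kappa^2$.

We have not treated the critical case $p/n\to\nu$, non-Gaussian designs, or the best exponent in Proposition 3. The lower bounds concern resampling of pairs for the ordinary Lasso. They do not apply to the residual bootstrap or the two-step procedure of Bach (2009), to randomized penalties, or to rules that use the magnitudes of the estimates.

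## Appendix A. Proofs of the Model Selection Results

### A.1 Optimality Conditions

Put $\lambda=n\mu$. A vector $w$ solves (1) if and only if its *dual vector* $v=C(y-Xw)/\lambda$ satisfies
$$\|X^\top v\|_\infty\le1,\qquad X_j^\top v=\operatorname{sign}(w_j)\ \text{ whenever }w_j\neq0. \tag{4}$$
Dual vectors are supported on $D_c$. For such vectors we write $\langle u,v\rangle_c=\sum_{i\in D_c}u_iv_i/c_i$, with associated norm $\|\cdot\|_c$.

**Lemma 1.**

*(a) If $\operatorname{sign}(\hat w+u)=\operatorname{sign}(\hat w)$, then $\hat w+u$ is the estimate for the response $y+Xu$, and it has the same dual vector.*

*(b) Let $v$ be the dual vector of the Lasso fitted without column $j$. Then $\hat w_j=0$ if and only if $|X_j^\top v|\le1$. If $X_j^\top v>1$, then $\hat w_j>0$.*

*Proof.* Part (a) and the equivalence in (b) follow from (4) and uniqueness. Let $\tilde w$ be the estimate without column $j$, extended by zero. By convexity and (4), the objective at any $w$ exceeds the objective at $\tilde w$ by at least $\mu(|w_j|-w_jX_j^\top v)$. If $X_j^\top v>1$, then $\tilde w$ is not optimal, and no $w$ with $w_j\le0$ improves on it. ∎

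The next lemma lets us treat all values of $\mu$ at once.

**Lemma 2.** *Suppose the dual path satisfies $\|v(\mu)\|_2\le R$ for all $\mu>0$. For any $s>0$, it contains a set of at most $1+\|c\|_\infty R^2/s^2$ points such that every point of the path is within Euclidean distance $s$ of that set.*

*Proof.* Let $v,v'$ correspond to $\lambda>\lambda'$, and put $u=v'-v$. By (4),
$$y^\top u-\lambda\langle v,u\rangle_c=\hat w^\top X^\top(v'-v)\le0 .$$
In the same way, $y^\top u\ge\lambda'\langle v',u\rangle_c$. Hence $(\lambda-\lambda')\langle v,u\rangle_c\ge\lambda'\|u\|_c^2\ge0$, and so
$$\|v'-v\|_2^2\le\|c\|_\infty\|u\|_c^2\le\|c\|_\infty\big(\|v'\|_c^2-\|v\|_c^2\big).$$
Since $\|v\|_c\le R$, it suffices to keep one point for each value of $\lfloor\|c\|_\infty\|v\|_c^2/s^2\rfloor$. ∎

### A.2 Concentration Inequalities

We use the Chernoff and bounded-differences inequalities (Boucheron et al., 2013), the inequality of Hoeffding (1963) for sampling without replacement, and the following results.

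- **(C1)** If $\xi$ is standard Gaussian and $A$ is a fixed matrix, then $\|A\xi\|_2\le\|A\|_F+t\|A\|_2$ with probability at least $1-e^{-t^2/2}$ (Boucheron et al., 2013).
- **(C2)** For a standard Gaussian matrix with dimensions $N_1\ge N_2$, each of the singular value bounds $s_{\max}\le\sqrt{N_1}+\sqrt{N_2}+t$ and $s_{\min}\ge\sqrt{N_1}-\sqrt{N_2}-t$ holds with probability at least $1-e^{-t^2/2}$ (Davidson & Szarek, 2001).
- **(C3)** The projection of a fixed unit vector of $\mathbb R^{N}$ onto a uniformly random subspace of dimension $d<N$ has norm at most $\zeta$ with probability at most $(e\zeta^2N/d)^{d/2}$ (Dasgupta & Gupta, 2003, Lemma 2.2).
- **(C4)** For a standard Gaussian $N\times q$ matrix $H$, with probability at least $1-K_0e^{-N/K_0}$, where $K_0$ is universal, all $h$ satisfy $\|Hh\|_2\ge\frac14\sqrt N\|h\|_2-9\sqrt{\log q}\,\|h\|_1$ (Raskutti et al., 2010, Theorem 1).
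- **(C5)** For a centered Gaussian vector with unit variances, the probability that all coordinates are nonpositive does not decrease when the correlations increase (Slepian, 1962).

We also need two properties of the dual feasible set. Property (ii) below is classical (Gluskin, 1989), and was used in compressed sensing by Wojtaszczyk (2010). We include its proof to obtain the probability bound we need.

**Lemma 3.** *Fix $\delta'>0$ and $\eta\in(0,1/8]$. Let $H$ be a standard Gaussian $N\times q$ matrix with $x=q/N\ge1+\delta'$, and put $\zeta^2=\frac{\eta}{2e}(2ex)^{-6/\eta}$. There is $K=K(\delta')$ such that, with probability at least $1-3x^{-N/K}$:*

*(i) $\|H\|_2\le3\sqrt q$;*

*(ii) if $\|H^\top v\|_\infty\le1$, then $\|v\|_2^2\le R^2:=K/\log x$;*

*(iii) if $\|H^\top v\|_\infty\le1$, then at most $(1+\eta)N$ columns satisfy $|H_j^\top v|\ge1-\zeta$.*

*Proof.* By (C2), property (i) fails with probability at most $e^{-q/2}\le x^{-N}$.

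For (ii), let $x_0$ be a large absolute constant. Suppose first that $x\le x_0$. By (C2), $s_{\min}(H)\ge(\sqrt q-\sqrt N)/2$, except with probability $\exp(-N(\sqrt x-1)^2/8)$. Since $\|H^\top v\|_2\le\sqrt q$, this gives $\|v\|_2\le2/(1-x^{-1/2})$, which is enough.

Now suppose $x>x_0$, and put $s=\frac14\sqrt{\log x}$. For a fixed unit vector $u$, each column satisfies $|H_j^\top u|\ge2s$ with probability at least $x^{-1/4}$. So at least $qx^{-1/4}/2$ columns do, except with probability $\exp(-Nx^{3/4}/8)$. The unit sphere has a $(1/x)$-net of size at most $(3x)^N$. The property therefore holds at all net points, except with probability $x^{-N}$. If a unit vector $v$ had $\|H^\top v\|_\infty<s$, then by (i) its nearest net point $u$ would satisfy
$$9q/x^2\ge\|H^\top(u-v)\|_2^2\ge s^2qx^{-1/4}/2 .$$
This is false for large $x$, which proves (ii).

For (iii), put $d=\lfloor\eta N\rfloor+1\in[\eta N,N]$. A violation gives a set $T$ of $N+d$ columns and a sign vector in $\{\pm1\}^T$ within distance $\zeta\sqrt{N+d}$ of the range of $H_T^\top$. The orthogonal complement of this range is a uniformly random subspace of dimension $d$. By (C3), each choice of $T$ and of signs has probability at most $(2e\zeta^2/\eta)^{d/2}\le(2ex)^{-3N}$. There are at most $(2ex)^{2N}$ choices. ∎

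### A.3 Proof of Proposition 1

Here $K$ denotes constants that depend only on $\delta$ and the resampling scheme, and that may change from line to line. Call an event *negligible* if its probability is at most $p^K(1+p/n)^{-\kappa^2/K}$. By the union bound, it suffices to prove the claim for one resample outside a negligible event.

If $\kappa$ is bounded by a constant, every event is negligible. We may therefore assume that $\kappa$ is large, and hence also $n\ge r\ge\kappa^2$. We may also assume $\delta\le1-\nu$.

**(a) Reduction to a bounded dual set.** Let $N=n$ if $p-r\ge2n$, and $N=\lfloor(\nu+\delta/2)n\rfloor$ otherwise. In the first case $|D_c|\le N$ always. In the second, bounded differences give $\mathbb P(|D_c|>N)\le e^{-n/K}$, which is negligible because $1+p/n\le4$. So we fix $c$ with $|D_c|\le N$.

Put $q=p-1$ and $\Gamma=(p-r)/N$. Since $p/n\le\Gamma+1$,
$$q/N\ge\Gamma\ge1+\delta/2,\qquad\log\Gamma\ge K^{-1}\log(1+p/n). \tag{5}$$
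Choose a constant $\eta\in(0,1/8]$ with $(1+\eta)/(1-4\eta)\le(1+\delta/2)^{1/2}$.

Choose a set $I\supset D_c$ of $N$ rows, and let $H$ consist of these rows of $X_{-p}$. Let $\mathcal E$ be the event that $H$ satisfies (i)–(iii) of Lemma 3. By (5) and $N\ge\nu n\ge\nu\kappa^2$, its complement is negligible.

Call the Lasso fitted without the decoy the *reduced* Lasso. On $\mathcal E$, for any response, its dual path lies in the ball of radius $R$. By Lemma 2, the path has a net at scale $\zeta/(3\sqrt q)$ whose size is at most
$$L=1+9q\|c\|_\infty R^2/\zeta^2\le p^K .$$
Write $\tilde w(\mu)$ and $v(\mu)$ for the reduced estimate and dual vector with the actual response $y$.

**(b) Fewer than half of the signs are wrong.** Fix $T\subset\mathbf J$ of size $t$. Let $\mathcal W_T$ be the event that, for some $\mu$, we have $\tilde w_j(\mu)<0$ for all $j\in T$. Let $v^T(\cdot)$ be the reduced dual path for the response $y^T=y-X_T\mathbf w_T$.

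Subtracting the positive loadings $\mathbf w_T$ preserves negative signs. So by Lemma 1(a), on $\mathcal W_T$ there is a $\mu$ with $X_j^\top v^T(\mu)=-1$ for all $j\in T$. On $\mathcal E\cap\mathcal W_T$, some point $u$ of the net of $v^T$ therefore satisfies
$$X_j^\top u\le-1+\zeta\qquad\text{for all }j\in T. \tag{6}$$

The $p-1-r+t$ columns indexed by $T\cup\{r+1,\dots,p-1\}$ are i.i.d. and symmetric. They are independent of $y^T$ and of the other columns of $X_{-p}$. Permute them uniformly at random and give them independent random signs. This preserves the law of $(X_{-p},y^T)$. It also leaves the event $\mathcal E$, the path $v^T$ and its net unchanged.

By (iii), for each net point $u$, the probability of (6) under this randomization is at most $\big((1+\eta)N/(2(p-r))\big)^t$. Hence
$$\mathbb P(\mathcal E\cap\mathcal W_T)\le L\Big(\frac{1+\eta}{2\Gamma}\Big)^t .$$

We now count subsets, as in Schmidt et al. (1995). Take $t=\lceil\eta r\rceil$ and $t'=\lceil(1/2-\eta)r\rceil$. If at some $\mu$ at least $t'$ relevant coefficients are negative, then at least $\binom{t'}{t}$ of the events $\mathcal W_T$ occur. Moreover,
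$$\binom rt\Big/\binom{t'}t\le\Big(\frac r{t'-t+1}\Big)^t\le\Big(\frac2{1-4\eta}\Big)^t .$$
By Markov's inequality, this happens together with $\mathcal E$ with probability at most $L\Gamma^{-t/2}\le L\Gamma^{-\eta r/2}$. Thus, outside a negligible event,
$$\#\{j\in\mathbf J:\tilde w_j(\mu)<0\}<(1/2-\eta)r\qquad\text{for all }\mu>0. \tag{7}$$

**(c) A majority of correct signs forces the decoy in.** The vector $z$ is independent of $(X_{-p},y)$. Conditionally on these, and on $\mathcal E$, we have $|z^\top u|\le\eta\kappa$ at all net points $u$ of the path $v$, except with probability $2L\exp(-\eta^2\kappa^2/(2R^2))$. Also $\|z_I\|_2\le3\sqrt q$, except with probability $e^{-q/2}$. Both exceptions are negligible by (5).

Outside them, $|z^\top v(\mu)|\le\eta\kappa+1$ for all $\mu$. Put $\bar g(\mu)=r^{-1}\sum_{j\in\mathbf J}X_j^\top v(\mu)$. By (2),
$$X_p^\top v(\mu)\ge\kappa\,\bar g(\mu)-\eta\kappa-1 .$$
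As $\eta\kappa>2$, Lemma 1(b) shows that, for all $\mu>0$,
$$\bar g(\mu)\ge2\eta\quad\Longrightarrow\quad\hat w_p(\mu)>0. \tag{8}$$

To finish, suppose that the support of $\hat w(\mu)$ contains $\mathbf J$ but not $p$. Then $\hat w(\mu)$ coincides with the reduced estimate. By (4) and (7), $\bar g(\mu)>2\eta$, which contradicts (8). ∎

### A.4 Proof of Proposition 2

Keep the notation of Section A.3, with loadings $\mathbf w$. In addition to $\mathcal E$ and (8), assume that $\|\varepsilon\|_2\le2\sqrt n$, that $|D_c|\ge\nu n/2$, and that (C4) holds for the rows $D_c$ of $X_{-p}$. These extra conditions fail with probability at most $Ke^{-n/K}$. This is negligible because $r\log p\le n$.

Fix $\mu$ in the stated range. Let $h=\tilde w(\mu)-\mathbf w$ on the first $p-1$ coordinates, and put $u=\|h\|_2/\sqrt r$. By (4) and $R\le K$,
$$\lambda\|v\|_c^2+\|\tilde w\|_1=y^\top v\le r+K\sqrt n .$$
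Since $\|\tilde w\|_1\ge r+\|h\|_1-2\|h_{\mathbf J}\|_1$, we get
$$\lambda\|v\|_c^2+\|h\|_1\le2ru+K\sqrt n .$$

On the rows $D_c$ we have $X_{-p}h=\varepsilon-\lambda C^{-1}v$, whose norm is at most $2\sqrt n+\lambda\|v\|_c$. Inserting these bounds into (C4) gives
$$u\le K\left(\sqrt{\frac{\log p}r}+\sqrt{\mu u}+\sqrt{\frac{\mu\sqrt n}r}+u\sqrt{\frac{r\log p}n}\right)\le\frac{K(1+u)}{\sqrt{A_3}} .$$
For $A_3$ large, it follows that $u\le1/2$.

At most $\|h\|_2^2\le r/4$ relevant coefficients of $\tilde w(\mu)$ are then nonpositive, so $\bar g(\mu)\ge1/2$. By (8), $\hat w_p(\mu)>0$. By Lemma 1(a), the estimate for the response $y+X_p$ is $\hat w(\mu)+e_p$. It has the same signs and the same residuals. A union bound over the $m$ resamples completes the proof. ∎

### A.5 Proof of Proposition 3

By scaling we take $\sigma=1$, so $\lambda=\mu_0n^{-1/2}$. Constants $K$ may now also depend on $B,\mu_0,a$, and we assume that $n$ is large. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-s})$ for every $s$, uniformly over the models and weights considered. An intersection of polynomially many such events again holds w.o.p.

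Call $c$ *admissible* if
$$\big||D_c|-\nu n\big|\le2n^{2/3},\qquad\|c\|_\infty\le\log n,\qquad\|c\|_2^2\le Kn .$$
Call it *regular* if, in addition, $\big||D_c|-\nu n\big|\le n^{2/3}$ and at least $\sqrt n$ entries equal one.

A resample is regular w.o.p. This is immediate for draws without replacement. For draws with replacement, apply the Chernoff bound to each $c_i$. Then apply bounded differences to $|D_c|$, to the number of unit entries, and to $\sum_i\min\{c_i,\log n\}^2$.

Fix a variable $j$, and write
$$X_j=X_{-j}\gamma+\omega z,\qquad U=X_{-j}\mathbf Q_{-j,-j}^{-1/2}.$$
Here $U,z,\varepsilon$ are independent and standard Gaussian, $\|\gamma\|_2\le B$, and $\omega^2\in[1/B,B]$. For weights $c$, define
$$G=U^\top CU,\qquad b_z=G^{-1}U^\top Cz,\qquad b_\varepsilon=G^{-1}U^\top C\varepsilon,$$
$$\theta=C(\varepsilon-Ub_\varepsilon),\qquad S(c)=z^\top\theta .$$

**Lemma 4.** *For each admissible $c$, the following hold w.o.p.:*
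$$G,\ X^\top CX\succeq\tfrac nK I,\qquad z^\top Cz\le Kn,\qquad\|b_z\|_2,\|b_\varepsilon\|_2\le K,\qquad|b_z^\top b_\varepsilon|\le n^{-1/3}; \tag{9}$$
$$\|z-Ub_z\|_\infty\le\log^2n,\qquad\|\varepsilon-Ub_\varepsilon\|_\infty\le\log^2n; \tag{10}$$
$$n/K\le\|\theta\|_2^2\le Kn,\qquad(z-Ub_z)^\top C(z-Ub_z)\ge n/K. \tag{11}$$

*Proof.* The eigenvalue bounds follow from (C2) on the rows $D_c$, since $|D_c|-p\ge\delta n/2$. By (C1), $z^\top Cz$ and $\varepsilon^\top C\varepsilon$ are at most $Kn$. As $b_z^\top Gb_z\le z^\top Cz$, we get $\|b_z\|_2\le K$, and likewise for $b_\varepsilon$.

Given $(U,\varepsilon)$ and any vector $u$ determined by them, $u^\top b_z$ is centered Gaussian with variance
$$\|CUG^{-1}u\|_2^2\le(\log n)\,u^\top G^{-1}u\le K\|u\|_2^2(\log n)/n .$$
Taking $u=b_\varepsilon$ completes (9). Taking for $u$ the rows of $U$, whose norms are at most $2\sqrt n$ w.o.p., gives the first bound in (10). The second is symmetric.

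Each quantity in (11) is at least the corresponding unweighted least-squares residual sum of squares on $D_c$. That sum is chi-square with at least $\delta n/2$ degrees of freedom, which gives the lower bounds. Finally, $\theta=\Pi\varepsilon$, where $\Pi=C-CUG^{-1}U^\top C$ satisfies $0\preceq\Pi\preceq C$. So $\|\Pi\|_F\le\|c\|_2$ and $\|\Pi\|_2\le\log n$, and (C1) gives the upper bound. ∎

Put $\ell=\lceil n^{1/5}\rceil$. The next lemma shows that, once the score $S(c)$ is small, adding $\ell$ new observations has a fair chance of producing an exact zero.

**Lemma 5.** *Let $j\notin\mathbf J$, let $c$ be admissible, and let $F$ be a set of $\ell$ indices outside $D=D_c$. Condition on the observations in $D$, and suppose that they satisfy (9) and $|S(c)|\le\sqrt\ell$. Then the Lasso with weights $c'=c+1_F$ discards $j$ with conditional probability at least $n^{-3/5}/K$.*

*Proof.* Primes denote quantities computed with weights $c'$. Let $V$ consist of the rows $F$ of $U$, and put $\xi=\varepsilon_F-Vb_\varepsilon$ and $\psi=Vb_z$. The normal equations give $b'_\varepsilon=b_\varepsilon+G^{-1}V^\top\theta'_F$. Hence
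$$\theta'_F=(I+VG^{-1}V^\top)^{-1}\xi,\qquad z_D^\top\theta'_D=S(c)-\psi^\top\theta'_F. \tag{12}$$

The pairs $(\xi_i,\psi_i)$ are i.i.d. centered Gaussian, with $1\le\operatorname{var}\xi_i\le K$, $\operatorname{var}\psi_i\le K$, and covariance $-b_z^\top b_\varepsilon$. So $\mathbb E(\psi^\top\xi)^2\le K\ell$ by (9). Write $VG^{-1}V^\top=hI+\Delta$, where $h=\operatorname{tr}G^{-1}\le K$. Then
$$\mathbb E\|\Delta\|_F^2=\ell(\ell+1)\|G^{-1}\|_F^2\le K\ell^2/n .$$
By the inequalities of Markov and Chebyshev, with probability at least $1/2$ over $(V,\varepsilon_F)$,
$$\ell/2\le\|\xi\|_2^2\le K\ell,\qquad\|\psi\|_2^2\le K\ell,\qquad|\psi^\top\xi|\le K\sqrt\ell,\qquad\|\Delta\|_2\le K\ell/\sqrt n .$$
Fix such a pair $(V,\varepsilon_F)$. The resolvent identity gives $\|\theta'_F-\xi/(1+h)\|_2\le\|\Delta\|_2\|\xi\|_2=o(1)$. Together with (12), this yields
$$\sqrt\ell/K\le\|\theta'_F\|_2\le K\sqrt\ell,\qquad|z_D^\top\theta'_D|\le K\sqrt\ell. \tag{13}$$

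Let $v$ be the dual vector of the Lasso with weights $c'$ fitted without column $j$, and put $g=X_{-j}^\top v$. As $j\notin\mathbf J$, the vector $v$ does not depend on $z$. Solving the equation $X_{-j}^\top v=g$ for the estimate gives
$$\lambda v=\theta'+f,\qquad f=\lambda C'X_{-j}(X_{-j}^\top C'X_{-j})^{-1}g .$$
Since $\|g\|_\infty\le1$, (9) gives $\|f\|_{c'}^2\le K\lambda^2p/n\le K/n$. Therefore
$$\|f_F\|_2=o(1),\qquad|z_D^\top f_D|\le(z^\top Cz)^{1/2}\|f\|_{c'}\le K,\qquad|\lambda\gamma^\top g|\le\lambda B\sqrt p\le K .$$

Only $z_F$ remains random in
$$\lambda X_j^\top v=\lambda\gamma^\top g+\omega z_D^\top(\theta'+f)_D+\omega z_F^\top(\theta'+f)_F .$$
By (13), this variable is Gaussian with mean $O(\sqrt\ell)$ and standard deviation of order $\sqrt\ell$. It lies in $[-\lambda,\lambda]$ with probability at least $\lambda/(K\sqrt\ell)$, which is of order $n^{-3/5}$. Lemma 1(b) concludes. ∎

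We now prove the proposition in three steps.

**(a) All relevant variables are kept.** For a regular resample, the weighted least-squares estimate of $\mathbf w_j$ has error
$$\frac{S(c)}{\omega\,(z-Ub_z)^\top C(z-Ub_z)} .$$
Given $(U,\varepsilon)$, we have $S(c)\sim\mathcal N(0,\|\theta\|_2^2)$. By (11), the error is at most $K\sqrt{(\log n)/n}$, except with probability $O(n^{-a-2})$.

By (4) and (9), the Lasso estimate is within Euclidean distance $K\lambda\sqrt p/n\le K/n$ of the least-squares estimate. Take a union bound over $j$ and over the $m$ resamples. For $A_4$ large, this gives $\mathbb P(\mathbf J\not\subset J)\le K/n$.

**(b) A polynomial family of weights discards a given irrelevant variable.** Fix $j\notin\mathbf J$ and a regular vector $\bar c$. Choose $\varrho\in(\nu,1)$ and $a_1$ with
$$a_0:=\varrho/(1-\varrho)<a_1<a-2 .$$
Set $\ell$ of the unit entries of $\bar c$ to zero. Let $c^1,\dots,c^M$ be independent uniform rearrangements of the resulting vector, where $M=\lceil n^{a-2}\rceil$. They are admissible. Put $u^k=\theta(c^k)/\|\theta(c^k)\|_2$ and $D_k=D_{c^k}$.

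By (10) and (11), $\|u^k\|_\infty^2\le K(\log^6n)/n$ w.o.p. For $l\neq k$, the set $D_l$ is a uniform subset of size $(\nu+o(1))n$, independent of $u^k$. Hoeffding's inequality gives $\|u^k_{D_l}\|_2^2\le\varrho$ w.o.p. As $u^k$ is supported on $D_k$, it follows that w.o.p.
$$(u^k)^\top u^l\le\|u^k_{D_l}\|_2\,\|u^l_{D_k}\|_2\le\varrho\qquad\text{for all }k\neq l .$$

The vectors $u^k$ are independent of $z$. Let $Z_0,\dots,Z_M$ be independent standard normal variables, and put $t=\sqrt{2a_1\log n}$. By (C5), given vectors $u^k$ as above, the probability that all scores $S(c^k)$ are nonpositive is at most
$$\mathbb P\Big(\sqrt{a_0}\,Z_0+\max_{1\le k\le M}Z_k\le0\Big)\le e^{-t^2/(2a_0)}+\mathbb P(Z_1\le t)^M\le Kn^{-a_1/a_0}.$$
The same bound applies to all scores being nonnegative. So both signs occur, except with probability $Kn^{-a_1/a_0}$.

Join each $c^k$ to $c^{k+1}$ by at most $n-1$ transpositions, chosen without reference to the data. This gives a walk through at most $Mn$ admissible vectors, all of which satisfy Lemma 4 w.o.p. For any two weight vectors, the normal equations give
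$$S(c')-S(c)=\big(z-Ub_z(c)\big)^\top(C'-C)\big(\varepsilon-Ub_\varepsilon(c')\big).$$
By (10), one transposition changes the score by at most $2\log^5n\le\sqrt\ell$. If both signs occur, some vector on the walk therefore has $|S(c)|\le\sqrt\ell$.

For every $c$ on the walk, choose $\lceil n^{2/3}\rceil$ disjoint sets $F$ of size $\ell$ outside $D_c$, again without reference to the data. This is possible because $\nu<1$. Let $\mathcal F$ be the family of all resulting vectors $c+1_F$.

For a fixed $c$, the hypotheses of Lemma 5 depend only on the observations in $D_c$. Given those observations, the fits for the different sets $F$ are independent. The probability that the hypotheses hold and none of these fits discards $j$ is therefore at most $\exp(-n^{1/15}/K)$. A union bound over the walk gives
$$\mathbb P(\text{no member of }\mathcal F\text{ discards }j)\le Kn^{-a_1/a_0}. \tag{14}$$
The family $\mathcal F$ is independent of the data. It consists of at most $M'=Mn\lceil n^{2/3}\rceil\le4n^{a-1/3}$ rearrangements of $\bar c$.

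**(c) Passing to independent resamples.** Draw $\bar c$ according to (A3) and construct $\mathcal F$, taking $\mathcal F=\{\bar c\}$ if $\bar c$ is not regular. Repeat members so that there are exactly $M'$. Then apply one independent uniform permutation of the indices to all members.

Since the observations are i.i.d., (14) still holds. Since the law of $\bar c$ is exchangeable, each member now has exactly the law of a resample.

Let $\pi_j$ be the probability, given the data, that one resample discards $j$. Given the data, some member of $\mathcal F$ discards $j$ with probability at most $M'\pi_j$. On the event $\pi_j<1/(2M')$, the family thus fails with conditional probability at least $1/2$. By (14),
$$\mathbb P\big(\pi_j<1/(2M')\big)\le Kn^{-a_1/a_0}.$$
Consequently,
$$\mathbb P(j\in J)=\mathbb E(1-\pi_j)^m\le Kn^{-a_1/a_0}+\exp(-n^{1/3}/8).$$
Summing over the at most $n$ irrelevant variables and adding the bound from (a) proves the proposition, with $A_6=\min\{1,\,a_1/a_0-1\}>0$. ∎
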